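# Clustering Redemption Without Balance—The Center Proximity Threshold Is $2+\sqrt3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad, Kanade and Mallmann-Trenn [7] weakened Kleinberg's consistency axiom so that it applies only when the number of clusters, chosen by the elbow method, does not change. Their main theorem states that $k$-means satisfies the weakened axioms on instances with $\alpha$-center proximity for $\alpha>5.3$, provided that cluster sizes differ by a factor of at most $3/2$. For $k$-median their constant is unspecified. We remove the assumption on cluster sizes and determine the exact threshold. Both objectives satisfy the axioms for every $\alpha>2+\sqrt3\approx3.73$, and both fail for every $\alpha<2+\sqrt3$, even with two clusters of equal size. Above the threshold we also prove a stronger axiom suggested in [7]: if the number of clusters grows, the new clustering refines the old one. Finally, we determine the threshold for sums of $p$-th powers of distances, for every $p\ge1$.

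## 1 Introduction

Kleinberg [8] proved that scale invariance, richness and consistency cannot all hold for one clustering function. Consistency says that the output must survive any transformation that shrinks distances inside clusters and stretches distances between them. Such a transformation can break a cluster into two tight pieces, and it is then hard to argue that the output should stay fixed.

Cohen-Addad, Kanade and Mallmann-Trenn [7] therefore let the objective choose the number of clusters. Writing $\mathrm{OPT}_m$ for the optimal cost with $m$ centers, they pick the *elbow*, the value of $m$ that maximizes $\mathrm{OPT}_{m-1}/\mathrm{OPT}_m$. Their *refined consistency* axiom asks for the same output only when the elbow has not moved. An objective that is scale invariant, rich and consistent in this sense is called *admissible*.

They show that $k$-means and $k$-median are not admissible in the worst case. They then consider instances with $\alpha$-center proximity, in which each point is $\alpha$ times closer to its own optimal center than to any other. Their main theorem [7, Theorem 3.4] gives admissibility of $k$-means when $\alpha>5.3$ and no cluster is more than $3/2$ times as large as another. It gives the same for $k$-median when $\alpha$ exceeds some constant.

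Two questions remain: how much separation is needed, and whether balance is needed at all. The second matters for the axioms themselves, since a class of balanced instances cannot produce every partition.

### 1.1 Our contributions

We answer both questions for the objective that sums $p$-th powers of distances. The case $p=1$ is $k$-median and $p=2$ is $k$-means. Let $\alpha_p$ be the root in $(2,\infty)$ of $\alpha^p+1=2(\alpha-1)^p$.

| Objective | Admissible by [7], balanced clusters | Admissible, all cluster sizes (Theorem 3.2) | Not admissible (Theorem 4.1) |
|---|---|---|---|
| $k$-means | $\alpha>5.3$ | $\alpha>2+\sqrt3$ | $\alpha<2+\sqrt3$ |
| $k$-median | $\alpha$ large enough | $\alpha>2+\sqrt3$ | $\alpha<2+\sqrt3$ |
| $1<p<2$ | not treated | $\alpha>2+\sqrt3$ | $\alpha<2+\sqrt3$ |
| $p>2$ | not treated | $\alpha>\alpha_p$ | $\alpha<\alpha_p$ |

The counterexamples below $2+\sqrt3$ have two clusters of equal size. Hence balance has no effect on the threshold for $k$-means or $k$-median. We make no claim at the threshold value itself.

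The conclusion is also stronger than in [7]. Refined consistency says nothing when the elbow moves. We show that if it moves up, the new clustering is obtained by splitting the old clusters.

**Approach.** The ratio at an elbow is always at least $2$, so closing any center of the original solution at least doubles its cost. This fact replaces balance. If a solution for the transformed instance leaves an original cluster without a center, then that cluster accounts for a large share of the cost, however few points it has. Opening a center there gives a sharper elbow.

**Scope.** As in [7], centers are data points. The transformed instance must be a metric space, as the definition of $k$-means and the proof in [7] also require. Without this, admissibility fails for every $\alpha$, even with equal cluster sizes (Theorem 4.3). We also treat the elbow method that examines only the first $K$ values. There we find the exact trade-off between $\alpha$ and a guaranteed ratio $\rho\le2$ at the elbow (Theorems 3.8 and 4.2).

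### 1.2 Related Work

The closest work is [7]. We take from it the framework, and the plan of comparing the transformed optimum with solutions that have one center more and one center fewer. Our proof does not rely on its claims (see Remark 4.5).

Center proximity is due to Awasthi, Blum and Sheffet [2], who show that it follows from perturbation resilience. The distance inequalities we use come from Balcan and Liang [3] and from Ben-David and Reyzin [5]. The latter prove that for $\alpha>2+\sqrt3$ every point is closer to all points of its own cluster than to any other point, and they give a tight example with five points on a line. One of our counterexamples is built on those five points. Their result handles solutions with a center in every original cluster. The main task here is to exclude all other solutions.

Ostrovsky et al. [12] introduced a large ratio $\mathrm{OPT}_{k-1}/\mathrm{OPT}_k$ as a clusterability assumption. The idea of exploiting it by deleting one optimal center appears in [1]. In our setting the bound on the ratio is a consequence of the elbow rule. Bhattacharyya, Kannan and Kumar [6] show that the elbow can be far from the true number of clusters. Zhang and Amini [13] give conditions under which $k$-means with too many centers nearly refines a true clustering.

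Other responses to Kleinberg's theorem axiomatize quality measures [4], restrict the allowed transformations [10], or output a hierarchy [11]. Kłopotek [9] proves consistency of centroid-based $k$-means for fixed $k$ under gap conditions, for instance when every squared distance between clusters exceeds twice the total cost. Center proximity does not compare distances with the total cost.

**Organization of the paper:** Section 2 states the axioms. Section 3 proves admissibility and Section 4 gives the matching counterexamples. Deferred proofs are in Appendix A.

**Preliminaries.** Let $X$ be a set of $n\ge3$ points. A *dis-similarity* on $X$ is a symmetric function that is zero on the diagonal and positive elsewhere. It is a *metric* if it satisfies the triangle inequality. Fix a real number $p\ge1$.

**Definition 1.1** ($p$-objective). *The cost of a nonempty set $S\subseteq X$ of centers is $\sum_{x\in X}d(x,S)^p$, where $d(x,S)=\min_{c\in S}d(x,c)$. The least cost of a set of $m$ centers is $\mathrm{OPT}_m$. An optimal $m$-clustering is a partition obtained from an optimal set of $m$ centers by assigning each point to a nearest center.*

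The sequence $\mathrm{OPT}_m$ is nonincreasing, and it is positive for $m<n$. Put
$$R_m=\mathrm{OPT}_{m-1}/\mathrm{OPT}_m\qquad(2\le m\le n-1).$$
An *elbow* is a maximizer of $R_m$. For a second dis-similarity $d'$ we write $\mathrm{OPT}'_m$ and $R'_m$.

## 2 An Axiomatic Result

The procedure $f$ of [7] picks an elbow $k$ and returns an optimal $k$-clustering. We break ties by any fixed order. Given a partition $\mathcal C$, call $d'$ a *$\mathcal C$-consistent transformation* of $d$ if $d'\le d$ on pairs within a part and $d'\ge d$ on all other pairs.

**Axiom 2.1** (Scale Invariance). *$f(\lambda d)=f(d)$ for every $\lambda>0$.*

**Axiom 2.2** (Richness). *Every partition with between $2$ and $n-1$ parts equals $f(d)$ for some $d$.*

**Axiom 2.3** (Refined Consistency [7]). *If $d'$ is an $f(d)$-consistent transformation of $d$ and $|f(d')|=|f(d)|$, then $f(d')=f(d)$.*

The next axiom implies Axiom 2.3. It is suggested in [7, Section 2] for objectives that favor fine partitions, and it is related to Kleinberg's refinement-consistency [8].

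**Axiom 2.4** (Strong Refined Consistency). *If $d'$ is an $f(d)$-consistent transformation of $d$ and $|f(d')|\ge|f(d)|$, then $f(d')$ refines $f(d)$.*

The objective is *admissible* on a class of metrics if Axioms 2.1–2.3 hold with $d$ ranging over the class and $d'$ over all metrics. It is *strongly admissible* if Axiom 2.4 also holds. The metric $d'$ need not belong to the class.

The following property of the elbow rule is the basis of our positive result.

**Lemma 2.5.** *For every dis-similarity, $R_{n-1}\ge2$. Hence $R_k\ge2$ at every elbow $k$.*

*Proof.* Let $\mu$ be the least distance between distinct points. Then $\mathrm{OPT}_{n-1}=\mu^p$. With $n-2$ centers, two points each pay at least $\mu^p$. ∎

## 3 Admissible Clustering Functions

### 3.1 Admissibility of $k$-Means and $k$-Median

**Definition 3.1** (Center proximity [2]). *Let $d$ be a metric with $f(d)=\mathcal C=\{C_1,\dots,C_k\}$. We call $d$ $\alpha$-proximal if $\mathcal C$ is the unique optimal $k$-clustering and is induced by optimal centers $c_i\in C_i$ such that $d(x,c_j)\ge\alpha\,d(x,c_i)$ for all $x\in C_i$ and $j\ne i$.*

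Optimality refers to the $p$-objective in use. Uniqueness is implicit in [7], and we need it only when $k=n-1$.

For $\alpha>2$ define
$$\kappa_p(\alpha)=\frac{\alpha^p-1}{(\alpha-1)^p-1}=1+\frac{\left(\frac{\alpha}{\alpha-1}\right)^p-1}{1-(\alpha-1)^{-p}}.\tag{1}$$
The second form shows that $\kappa_p$ decreases strictly from $\infty$ to $1$. Thus $\alpha_p$ is the unique solution of $\kappa_p(\alpha)=2$.

The inequality $\kappa_p(\alpha)\le2$ is equivalent to $\big((\alpha^p+1)/2\big)^{1/p}\le\alpha-1$. At $\alpha=2+\sqrt3$ this is an equality for $p=2$, and the power mean on the left increases strictly with $p$. Therefore
$$\alpha^*(p):=\max\{2+\sqrt3,\ \alpha_p\}=\begin{cases}2+\sqrt3&\text{if }1\le p\le2,\\ \alpha_p&\text{if }p>2.\end{cases}$$

**Theorem 3.2.** *For every $p\ge1$ and $\alpha>\alpha^*(p)$, the $p$-objective is strongly admissible on $\alpha$-proximal metrics. In particular, $k$-means and $k$-median are strongly admissible for $\alpha>2+\sqrt3$.*

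*More precisely, let $d$ be $\alpha$-proximal with output $\mathcal C$ of size $k$, and let the metric $d'$ be a $\mathcal C$-consistent transformation of $d$. If $m\ge k$ is an elbow of $d'$, then every optimal $m$-clustering of $d'$ refines $\mathcal C$.*

*Proof.* Scaling multiplies all costs by the same factor, which gives Axiom 2.1.

For Axiom 2.2, take a partition with $k$ parts. Put distance $1$ within parts and $M$ between parts, where $M\ge\alpha$ and $M^p>n^2$. Then $\mathrm{OPT}_m=n-m$ for $m\ge k$, and $M^p\le\mathrm{OPT}_m\le nM^p$ for $m<k$. So $R_k>n$, while every other ratio is at most $n$. Every optimal set of $k$ centers meets every part. Hence the given partition is the output, and the metric is $\alpha$-proximal.

It remains to prove the last statement of the theorem. We use two known inequalities. Their proofs, and those of the claims below, are in the appendix.

**Lemma 3.3** ([3, 5]). *Let $x,x'\in C_j$ and $y\in C_i$ with $i\ne j$. Then*
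$$\max\{d(x,c_j),\,d(y,c_i)\}\le\frac{d(x,y)}{\alpha-1},\tag{2}$$
$$d(x,x')\le\frac{2\alpha}{(\alpha-1)^2}\,d(x,y).\tag{3}$$

Let $k\le m\le n-1$. Suppose that an optimal set $S'$ of $m$ centers for $d'$ induces a clustering that does not refine $\mathcal C$. We show that $m$ is not an elbow of $d'$.

The factor in (3) is less than $1$, because $\alpha>2+\sqrt3$. So for $x,x'$ in one cluster of $\mathcal C$ and $y$ in another,
$$d'(x,x')\le d(x,x')<d(x,y)\le d'(x,y).$$
If $S'$ met every cluster, each point would be assigned to a center in its own cluster, and we would have a refinement. Hence some cluster $C_j$ is disjoint from $S'$.

For $x\in C_j$ let $t_x=d'(x,S')>0$ and $r_x=d(x,c_j)$. Put $\beta=\alpha/(\alpha-1)$ and
$$W=\mathrm{OPT}_k,\qquad G=\sum_{x\in C_j}\big(t_x^p-r_x^p\big),\qquad L=\sum_{x\in C_j}\big(\beta^pt_x^p-r_x^p\big).$$
The quantity $G$ is a lower bound on the gain from adding $c_j$ to $S'$. The quantity $L$ is an upper bound on the loss from deleting $c_j$ from the original solution.

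**Claim 3.4.** *$G>0$ and $L\le\kappa_p(\alpha)\,G$.*

**Claim 3.5.** *$\mathrm{OPT}_{k-1}\le W+L$ and $\mathrm{OPT}'_{k-1}\le W+L$.*

**Claim 3.6.** *$\mathrm{OPT}'_{m+1}\le\mathrm{OPT}'_m-G$.*

**Claim 3.7.** *Suppose $R_k\ge\rho>1$, $\kappa_p(\alpha)<4(1-1/\rho)$ and $m\le n-2$. Then $R'_m<R'_{m+1}$.*

These claims do not use that $k$ is an elbow of $d$, nor that $\alpha>\alpha_p$. We now use both: $R_k\ge2$ by Lemma 2.5, and $\kappa_p(\alpha)<2$. If $m\le n-2$, then Claim 3.7 with $\rho=2$ shows that $m$ is not an elbow. We finish by ruling out $m=n-1$.

Suppose $k<m=n-1$. Claim 3.5 and $R_k\ge2$ give $W\le L$, so $W<2G$ by Claim 3.4. On the other hand, $c_1,\dots,c_k$ cost at most $W$ under $d'$. Lemma 2.5 and Claim 3.6 then give the contradiction
$$W\ge\mathrm{OPT}'_k\ge\mathrm{OPT}'_{n-2}\ge2\,\mathrm{OPT}'_{n-1}\ge2G.$$

Suppose $k=m=n-1$. The optimal $(n-1)$-clusterings are exactly those that merge a closest pair. By uniqueness, the pair merged by $\mathcal C$ is the only closest pair under $d$. Under $d'$ its distance has not grown, and no other distance has shrunk. So $\mathcal C$ is the only optimal $(n-1)$-clustering of $d'$, again a contradiction. ∎

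### 3.2 Admissibility with a Truncated Elbow

In practice one examines only small numbers of clusters. For $K\le n-1$, the *$K$-truncated* procedure maximizes $R_m$ over $2\le m\le K$. Elbows and proximal metrics are then defined with respect to this procedure. The ratio at a truncated elbow can be less than $2$, so it becomes a parameter.

**Theorem 3.8.** *Let $1<\rho\le2$, $\alpha>2+\sqrt3$ and $\kappa_p(\alpha)<4(1-1/\rho)$. For the $K$-truncated procedure, let $d$ be $\alpha$-proximal with output $\mathcal C$ of size $k$, and suppose $R_k\ge\rho$. Let the metric $d'$ be a $\mathcal C$-consistent transformation of $d$. If $m$ is an elbow of $d'$ with $k\le m<K$, then every optimal $m$-clustering of $d'$ refines $\mathcal C$.*

*Proof.* Otherwise Claim 3.7 gives $R'_m<R'_{m+1}$, which is impossible since $m+1\le K$. ∎

The hypothesis holds for all large $\alpha$ as soon as $\rho>4/3$. For $k$-means with $\rho=3/2$, it reads $\alpha>4+\sqrt{13}$.

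## 4 Inadmissibility

An *$\alpha$-violation* is a pair $(d,d')$ with the following properties:

- $d$ is $\alpha$-proximal, with output $\mathcal C$ of size $k$;
- $d'$ is a $\mathcal C$-consistent transformation of $d$;
- $k$ is the only elbow of $d$ and the only elbow of $d'$;
- $\mathcal C$ is not an optimal $k$-clustering of $d'$.

The violation is *metric* if $d'$ is a metric. A violation refutes Axiom 2.3 however ties are broken, and it remains a violation when $\alpha$ is decreased.

The first two theorems show that Theorems 3.2 and 3.8 are sharp.

**Theorem 4.1.** *For every $p\ge1$ and $\alpha<\alpha^*(p)$ there is a metric $\alpha$-violation with two clusters. If $\alpha<2+\sqrt3$, the clusters can be taken of equal size.*

**Theorem 4.2.** *Let $1<\rho\le2$, $\alpha>3$ and $\kappa_p(\alpha)>4(1-1/\rho)$. For every $K\ge3$, the $K$-truncated procedure has a metric $\alpha$-violation with two clusters and $R_2>\rho$. In particular, no $\alpha$ suffices when $\rho\le4/3$.*

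The third shows that balance cannot replace either the triangle inequality for $d'$ or the bound on $R_k$. It is proved in the appendix.

**Theorem 4.3.** *Let $p\ge1$ and $\alpha\ge2$.*

*(a) There is an $\alpha$-violation, with $d'$ not required to be a metric, whose clusters have equal size.*

*(b) There is a $k$ such that, for every $K>k$, the $K$-truncated procedure has a metric $\alpha$-violation with $k$ clusters of equal size.*

A counterexample must control all $n-2$ ratios. We do this by replacing each point of a small configuration with many copies.

A *template* consists of a finite set $B$ of *sites*, positive symmetric distances $D(b,b')$ between distinct sites, and rational weights $w_b\ge0$ that are not all zero. A site is *heavy* if $w_b>0$ and *light* otherwise. Each heavy site also has a *spread* $D(b,b)>0$.

Let $N$ be a large integer such that all $w_bN$ are integers. The *blow-up* has one point at each light site and $w_bN$ copies of each heavy site $b$. We allow one extra copy of a heavy site, in order to equalize cluster sizes. Two distinct points at sites $b$ and $b'$, possibly the same site, are at distance $D(b,b')$. The blow-up is a metric if the distances between sites form a metric and each spread is at most twice the distance to the nearest other site.

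For nonempty $U\subseteq B$ put
$$F(U)=\sum_{b\text{ heavy}}w_b\min_{c\in U}D(b,c)^p,\qquad F_m=\min_{1\le|U|\le m}F(U),\qquad Q_m=\frac{F_{m-1}}{F_m}\quad(m\ge2).$$
We say that a heavy site *pays* its term in this sum.

**Lemma 4.4.** *Fix a template and let $N\to\infty$.*

*(i) For fixed $m$ we have $\mathrm{OPT}_m/N\to F_m$, and so $R_m\to Q_m$. For large $N$, the sites occupied by any optimal set of $m$ centers form a set $U$ with $F(U)=F_m$.*

*(ii) Suppose that the least distance in the blow-up is the spread of a heavy site, that $Q_k>2$, and that $Q_m\le2$ for all $m\ne k$. Then $k$ is the only elbow for large $N$.*

The finitely many values $F(U)$ are continuous in the spreads, and $Q_m=1$ for $m>|B|$. So we may check strict inequalities with a spread $\varepsilon$ set to $0$, provided all $F_m$ stay positive. They then persist for small $\varepsilon>0$.

### 4.1 Proof of Theorem 4.1

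Here we treat $\alpha<2+\sqrt3$. The range $2+\sqrt3\le\alpha<\alpha_p$ is handled at the end of Section 4.2.

We may assume $\alpha\ge3$. Put $r=(\alpha+1)/(\alpha-1)$, so that $\sqrt3<r\le2$. Place five sites on a line, in the configuration of [5], with the following weights and spreads, where $\lambda,\varepsilon<1$.

| site | $y$ | $c_1$ | $x$ | $q$ | $c_2$ |
|---|---|---|---|---|---|
| position | $-r$ | $0$ | $1$ | $\alpha$ | $\alpha+1$ |
| weight | $1$ | $1/3$ | $0$ | $1$ | $1/3$ |
| spread | $\lambda r$ | $\varepsilon$ | none | $\lambda$ | $\varepsilon$ |

Give $c_2$ an extra copy. Let $C_1$ consist of the points at the left sites $y,c_1,x$, and $C_2$ of those at the right sites $q,c_2$. Then $|C_1|=|C_2|$. The blow-up is a metric, and its least distance is a spread. We first compute with $\varepsilon=0$ and $\lambda=\lambda_0:=(2/3)^{1/p}$. Put $A=r^p+1$.

**One center.** Apply convexity of $t\mapsto t^p$ to the pairs $\{y,q\}$ and $\{c_1,c_2\}$. Since $\alpha\ge3\ge3r/2$ and $r^p>4/3$,
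$$F_1\ge2\Big(\frac{r+\alpha}2\Big)^p+\frac23\Big(\frac{\alpha+1}2\Big)^p\ge\frac52r^p+\frac43>2A.$$

**Two centers.** If $U$ contains no left site, then $y$ pays at least $(r+\alpha)^p>A$. If $U$ contains no right site, then the right sites pay at least $(\alpha-1)^p+\alpha^p/3\ge2^p+1\ge A$, and $y$ pays a positive amount.

If $U$ has one site on each side, then every heavy site is served from its own side. The left sites pay
$$r^p,\qquad(\lambda^p+\tfrac13)r^p,\qquad(r+1)^p+\tfrac13$$
when the left center is $c_1$, $y$ or $x$, respectively. The right sites pay $1$ with center $c_2$ and $\lambda^p+\frac13$ with center $q$. So at $\lambda_0$ we have $F_2=A$, attained exactly by the four pairs in $\{c_1,y\}\times\{c_2,q\}$.

**More centers.** The sites $y$ and $q$ together always pay at least $\lambda_0^pA=2A/3$. Hence $Q_2>2$, and $Q_m\le3/2$ for all $m\ge3$.

Choose $\lambda_-<\lambda_0<\lambda_+$ close to $\lambda_0$, then $\varepsilon>0$ small, and then $N$ large. Let $d$ be the blow-up with $\lambda_+$ and $d'$ the blow-up with $\lambda_-$. Passing from $d$ to $d'$ only shrinks distances inside clusters. By Lemma 4.4, both have $2$ as their only elbow. The optimal centers lie at $\{c_1,c_2\}$ under $d$ and at $\{y,q\}$ under $d'$.

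Under $d$, the points at $y$, $x$ and $q$ are exactly $\alpha$ times as far from the other center as from their own. For $y$ this follows from $r+\alpha+1=\alpha r$. For the non-center copies of $c_1$ and $c_2$ the factor is $(\alpha+1)/\varepsilon$. So $d$ is $\alpha$-proximal with output $\{C_1,C_2\}$.

Under $d'$, the point $x$ is at distance $\alpha-1$ from the right center and $r+1=2\alpha/(\alpha-1)$ from the left center. Since $3\le\alpha<2+\sqrt3$, we have $(\alpha-1)^2<2\alpha$. Hence $x$ changes cluster. ∎

### 4.2 Proof of Theorem 4.2

The construction makes the estimates in Claims 3.4–3.6 tight. Put $L=\alpha^p-1$ and $G=(\alpha-1)^p-1>1$, so that $L/G=\kappa_p(\alpha)$.

Let $W_0=L/(\rho-1)\ge L$. The hypothesis gives $W_0+L=L\rho/(\rho-1)>4G$, and hence $W_0>2G$. Choose $W$ slightly below $W_0$, so that
$$W>2G,\qquad W+L>4G,\qquad 1+L/W>\rho.$$
Choose a rational $w\in(W-G,\,W-1)$ and an integer $h>W+L$. Define $\varepsilon,\lambda\in(0,1)$ by
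$$h\varepsilon^p=W-1-w,\qquad w(1-\lambda^p)=W-G.$$
Place four sites on a line.

| site | $c_1$ | $x$ | $g$ | $c_2$ |
|---|---|---|---|---|
| position | $0$ | $1$ | $\alpha$ | $\alpha+1$ |
| weight | $0$ | $1$ | $w$ | $h$ |
| spread in $d$ | none | $2$ | $2$ | $\varepsilon$ |
| spread in $d'$ | none | $2$ | $\lambda$ | $\varepsilon$ |

Let $C_1$ consist of the points at $c_1,x$, and $C_2$ of those at $g,c_2$. Both blow-ups are metrics whose least distance is a spread, and $d'$ is a $\{C_1,C_2\}$-consistent transformation of $d$.

In both templates, $\{c_2\}$ has value $W+L$, and every set that omits $c_2$ has value at least $h>W+L$. So we need only consider sets $U$ that contain $c_2$. For such a set:

- $c_2$ pays $W-1-w$.
- $x$ pays $1$, $2^p$, $G+1$ or $L+1$, according to which of $c_1,x,g,c_2$ is the first to lie in $U$.
- $g$ pays $w$, except that under $d'$ it pays $w-(W-G)$ when $g\in U$.

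This gives the following values.

| | $F_1$ | $F_2$ | $F_m$ for $m\ge3$ |
|---|---|---|---|
| $d$ | $W+L$ | $W$, only at $\{c_1,c_2\}$ | $W$ |
| $d'$ | $W+L$ | $2G$, only at $\{g,c_2\}$ | $G$ |

Thus $Q_2>\rho$ and $Q'_2>2$, while $Q_m=1$ and $Q'_m\le2$ for $m\ge3$. By Lemma 4.4(i), for large $N$ both metrics have $2$ as their only $K$-truncated elbow, and $R_2>\rho$.

Under $d$ the optimal centers lie at $c_1$ and $c_2$. The proximity factor is $\alpha$ at $x$ and at $g$, and $(\alpha+1)/\varepsilon$ at $c_2$. So $d$ is $\alpha$-proximal with output $\{C_1,C_2\}$. Under $d'$ both optimal centers lie in $C_2$, so the clustering changes. This proves Theorem 4.2.

Finally, let $2+\sqrt3\le\alpha<\alpha_p$. Then $\kappa_p(\alpha)>2$, and the construction applies with $\rho=2$. By Lemma 4.4(ii), both metrics have $2$ as their only elbow over the full range. This completes the proof of Theorem 4.1. ∎

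**Remark 4.5.** In the example for Theorem 4.3(b), the clusters have equal size, $\alpha$ is arbitrarily large and the optimal $k$-clustering changes, yet $R'_k>R'_{k+1}$. So the reverse inequality, which is Claim 3.10 of [7], does not follow from proximity and balance alone. One must also use that $k$ is an elbow of the original instance over the full range, as we do through Lemma 2.5.

## A Missing Proofs

*Proof of Lemma 3.3.* Let $a=d(x,c_j)$, $b=d(y,c_i)$ and $t=d(x,y)$. Proximity gives $\alpha a\le d(x,c_i)\le t+b$, and likewise $\alpha b\le t+a$. Hence $(\alpha-1)\max\{a,b\}\le t$, which is (2).

Next, $\alpha\,d(x',c_j)\le d(x',c_i)\le d(x',c_j)+a+t+b$. With (2), this yields $d(x',c_j)\le(\alpha+1)t/(\alpha-1)^2$. Adding $a\le t/(\alpha-1)$ gives (3). ∎

*Proof of Claim 3.4.* Let $x\in C_j$, and choose $y\in S'$ with $d'(x,y)=t_x$. Then $y\in C_i$ for some $i\ne j$, so $d(x,y)\le t_x$. By (2),
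$$r_x\le\frac{t_x}{\alpha-1},\qquad d'(y,c_i)\le d(y,c_i)\le\frac{t_x}{\alpha-1}.\tag{4}$$
Put $\Sigma=\sum_{x\in C_j}t_x^p>0$. Then $G\ge\big(1-(\alpha-1)^{-p}\big)\Sigma>0$ and $L-G=(\beta^p-1)\Sigma$. The claim follows from (1). ∎

*Proof of Claim 3.5.* Use the centers $\{c_i:i\ne j\}$. Under either metric, a point outside $C_j$ pays at most what it paid in the original solution.

For $x\in C_j$, take $y$ and $i$ as in (4). Both $d(x,y)$ and $d'(x,y)$ are at most $t_x$. By the triangle inequality in each metric, both $d(x,c_i)$ and $d'(x,c_i)$ are at most $t_x+t_x/(\alpha-1)=\beta t_x$. So under either metric the cost is at most
$$W-\sum_{x\in C_j}r_x^p+\sum_{x\in C_j}\beta^pt_x^p=W+L.\qquad∎$$

*Proof of Claim 3.6.* Add $c_j$ to $S'$. Each $x\in C_j$ paid $t_x^p$ and now pays at most $d'(x,c_j)^p\le r_x^p$. No other point pays more than before. ∎

*Proof of Claim 3.7.* By Claim 3.5, $\rho W\le\mathrm{OPT}_{k-1}\le W+L$, so $W\le L/(\rho-1)$. Since $m\ge k$, Claims 3.5 and 3.4 give
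$$\mathrm{OPT}'_{m-1}\le\mathrm{OPT}'_{k-1}\le W+L\le\frac{\rho}{\rho-1}\,\kappa_p(\alpha)\,G<4G.$$
Since $m\le n-2$, we have $\mathrm{OPT}'_{m+1}>0$. By Claim 3.6,
$$\mathrm{OPT}'_{m-1}\cdot\mathrm{OPT}'_{m+1}<4G\,(\mathrm{OPT}'_m-G)\le(\mathrm{OPT}'_m)^2,$$
where the last step is $(\mathrm{OPT}'_m-2G)^2\ge0$. This says that $R'_m<R'_{m+1}$. ∎

*Proof of Lemma 4.4.* (i) Consider at most $m$ centers, occupying the set $U$ of sites. Every non-center copy of a heavy site $b$ pays exactly $\min_{c\in U}D(b,c)^p$. The number of centers, light points and extra copies is $O(1)$. So the cost is $NF(U)+O(1)$. Every nonempty $U$ with $|U|\le m$ arises in this way, and there are finitely many such sets. Both assertions follow.

(ii) Let $\mu$ and $\Delta$ be the least and greatest distances between distinct points. Then $\Lambda=(\Delta/\mu)^p$ does not depend on $N$ once $N$ is large.

An optimal $m$-clustering has a cluster with at most $n/m$ points. Closing its center shows that $\mathrm{OPT}_{m-1}\le\mathrm{OPT}_m+\Delta^pn/m$. Also $\mathrm{OPT}_m\ge(n-m)\mu^p$. Hence
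$$R_m\le1+\Lambda\Big(\frac1m+\frac1{n-m}\Big),$$
which is at most $2$ when $m\ge2\Lambda$ and $n-m\ge2\Lambda$.

Now let $i=n-m<2\Lambda$. For large $N$, a site of spread $\mu$ has more than $i+1$ copies. Placing all non-centers there shows that $\mathrm{OPT}_m=i\mu^p$ and $\mathrm{OPT}_{m-1}=(i+1)\mu^p$. So again $R_m\le2$.

Finally, (i) applies to $k$ and to the finitely many $m<2\Lambda$. For large $N$, the ratio $R_k$ therefore exceeds $2$ and exceeds $R_m$ for each such $m\ne k$. ∎

*Proof of Theorem 4.3.* Both parts use one family of original instances, with a parameter $W>0$. Put
$$s=(\alpha^p+1)^{-1/p},\qquad t=\alpha s,\qquad\ell=W^{1/p},\qquad M=\alpha(W+1)^{1/p}.$$
Then $s^p+t^p=1$, and so $s+t\ge1$. Let $T$ be large in terms of $\alpha$, $p$ and $W$, and let $k=T+1$. The sites form two groups.

- $Z=\{g,z_1,\dots,z_T\}$. The $z_i$ have weight $1$, spread $\varepsilon$ and mutual distance $1$. The site $g$ is light. It is at distance $s$ from $z_1$, distance $t$ from $z_2$, and distance $1$ from the other $z_i$.
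- $V=\{u,v_1,v_2\}$. The $v_i$ have weight $1/2$, spread $2\ell$ and mutual distance $2\ell$. The site $u$ is light and at distance $\ell$ from both.

All distances between $Z$ and $V$ equal $M$. Give each of $z_2,\dots,z_T$ an extra copy. For small $\varepsilon$, the blow-up $d$ is a metric with least distance $\varepsilon$.

Let $C_1$ consist of $g$ and the copies of $z_1$. For $2\le i\le T$, let $C_i$ consist of the copies of $z_i$. Let $C_k$ consist of the points at $V$. Each of these clusters has $N+1$ points. Call this partition $\mathcal C$.

**The original instance.** Compute at $\varepsilon=0$. The group $V$ pays at least $W$, with equality exactly when $u\in U$. It pays $M^p\ge W+1$ if $U$ misses $V$.

If $U$ contains $j$ sites of $Z$, then $Z$ pays at least $T-j$. This is clear if $g\notin U$. If $g\in U$, then $T-j+1$ of the $z_i$ lie outside $U$. Each pays at least $1$, except that $z_1$ and $z_2$ may save a total of $(1-s^p)+(1-t^p)=1$.

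Hence $F_m=W+k-m$ for $2\le m\le k$, attained by $\{u,z_1,\dots,z_{m-1}\}$. For $m=k$ this is the only minimizer, since value $W$ requires $u$ and every $z_i$. Also $F_m=W$ for $m>k$, and $F_1\le M^p+T-1$. For large $T$ we obtain
$$Q_k=1+\frac1W,\qquad Q_m\le1+\frac1{W+1}\quad(m\ne k).\tag{5}$$

For small $\varepsilon>0$ and large $N$, the optimal $k$ centers therefore lie at $u,z_1,\dots,z_T$. The proximity factor is $t/s=\alpha$ at $g$, at least $1/\varepsilon$ at the $z_i$, and $M/\ell\ge\alpha$ at the $v_i$. So $\mathcal C$ is the unique optimal $k$-clustering, and it has $\alpha$-center proximity.

**(a)** Choose $W$ with $t^p<W<1$, and take $\varepsilon$ small enough that also $t^p+T\varepsilon^p<W$. By (5) and Lemma 4.4(ii), $k$ is the only elbow of $d$. Fix distinct points $a_1,a_2\in C_2$, and define $d'$ as follows.

- Reduce to $\varepsilon$ the spreads of $v_1$ and $v_2$, and the distances from $g$ to the copies of $z_1$. Keep all other distances inside clusters.
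- Keep the distances from $g$ to $C_2\setminus\{a_1,a_2\}$. For $i=1,2$, keep the distances from $a_i$ to the copies of $v_i$.
- Raise all other distances between clusters to a number $H$ larger than every distance of $d$.

This is a $\mathcal C$-consistent transformation. Take as centers $g$ and one copy of each of $z_3,\dots,z_T,v_1,v_2$. These $k$ centers have a cost $E\le N(t^p+T\varepsilon^p)+O(1)$ that does not depend on $H$. By contrast, serving all of $C_k$ from one of its own points costs at least $\min\{N\ell^p,(N/2)(2\ell)^p\}=NW$. Fix $N$ large enough that $E<NW$. Then $\mathcal C$ is not optimal for $d'$, whatever $H$ is.

We claim that every set of centers of cost less than $H^p$ has at least $k$ members. Each cluster other than $C_2$ contains a point at distance $H$ from everything outside it, namely $u$ or a copy of $z_i$. So each of these $k-1$ clusters contains a center. If $C_2$ contains none, then $a_1$ and $a_2$ force centers at both $v_1$ and $v_2$. This proves the claim.

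Thus $H^p\le\mathrm{OPT}'_m\le nH^p$ for $m<k$. It follows that $R'_m\le n$ for $m<k$, that $R'_m\le E/\varepsilon^p$ for $m>k$, and that $R'_k\ge H^p/E$. For large $H$, the only elbow of $d'$ is $k$.

**(b)** Take $W=4$ and fix $K>k$. By (5) and Lemma 4.4(i), $k$ is the only $K$-truncated elbow of $d$.

To obtain $d'$, reduce the spreads of $v_1$ and $v_2$ to $1$. For each $i\ge3$, raise the distances from $z_i$ to the other sites of $Z$ to $3^{1/p}$. The result is a metric and a $\mathcal C$-consistent transformation of $d$.

Compute at $\varepsilon=0$. When $U$ contains zero, one, or at least two sites of $V$, the least amount that $V$ can pay is $M^p\ge10$, $4$, or $1$, respectively.

When $U$ contains zero, one, or at least two of $g,z_1,z_2$, the sites $z_1$ and $z_2$ together pay at least $6$, $1$, or $0$, respectively. Every other $z_i$ outside $U$ pays at least $3$. So if $U$ contains $j$ sites of $Z$, then $Z$ pays at least $\max\{0,\,3(T-j)-2\}$. For $1\le j\le T$, the sites $z_1,z_3,\dots,z_T,z_2$, taken in this order until $j$ have been chosen, attain this bound.

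Combining the two groups gives
$$F'_1\le M^p+3T,\qquad F'_m=3(k-m)+2\quad(2\le m\le k),\qquad F'_m=1\quad(m>k).$$
So for large $T$ we have $Q'_k=5/2$ and $Q'_m\le2$ for all $m\ne k$. Since $F'_k=2<4$, every minimizer for $m=k$ contains at least two sites of $V$.

By Lemma 4.4(i), for small $\varepsilon>0$ and large $N$, the only $K$-truncated elbow of $d'$ is $k$, and every optimal $k$-clustering of $d'$ splits $C_k$. ∎
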